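# A Convex Upper Bound on the Likelihood of a Finite Mixture That Is Tight at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider fitting a mixture of $K$ components chosen from a set of $M$ models. Mezuman and Weiss bounded the best achievable likelihood by a convex program and showed that the bound becomes tight as the number of points $N$ grows. How many points does such a certificate need? Their bound can need $N$ of order $M$.

We give a convex bound that is never larger than theirs and whose expected gap, for arbitrary component densities, is at most
$$\sqrt{\frac{2(K-1)\log(eM/K)}{N}}+\frac{K\log(eM/K)}{N}.$$
It is therefore tight once $N\gg K\log(eM/K)$, and in the worst case no valid upper bound is tight with fewer points. We find its exact limiting worst-case gap and show that no relaxation that convexifies each point's log likelihood separately has a smaller one. Under an identifiability condition, the bound yields the exact global optimum together with a proof of optimality.

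## I. Introduction

The EM algorithm returns a mixture but does not say how much better another mixture could be. Mezuman and Weiss [1] addressed this for mixtures whose $K$ components come from a discrete set of $M$ models. Allowing all $M$ models to have positive weight gives a concave problem, the nonparametric likelihood problem of [2], whose value $UB$ bounds the optimum from above. Their main theorem states that if the data come from a $K$-component mixture $\pi^*$ in the set, then
$$UB\le LL(\pi^*)+2\,EE. \tag{1}$$
Here $LL$ is the log likelihood per point, and $EE$ is the largest deviation of $LL(\pi)$ from its mean over all weight vectors $\pi$. The theorem gives no dependence on $M$, and $EE$ is not finite if even one model vanishes on a set of positive probability. Yet the method is meant for a million models and a few hundred points. Can a convex bound be guaranteed to be tight when $M$ is much larger than $N$?

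Existing results on mixture weights either pay linearly in $M$ or restrict the models. For arbitrary densities, the regret bound of Cover and Ordentlich [3] gives a gap of order $M\log N/N$, and Compton et al. [4] recently obtained the optimal rate $M/N$ for the related estimation problem. Rates of order $\sqrt{\log M/N}$ for the Kullback–Leibler risk are known when all densities are bounded above and below [5], [6]. The constant in [6] is cubic in the ratio of the two bounds, and the faster sparse rates there also require a compatibility condition. For Gaussian location and Poisson families on a fixed bounded parameter set, Zhang and Volgushev [7] showed that the gap at a finite mixture is of order $1/N$.

Another line of work builds certificates that use $K$. Examples are the $k$-medoids linear program, which is exact for separated clusters [8], relaxations of a cardinality penalty on the simplex [9], and mixed-integer methods [10]. We know of no tightness guarantee for such certificates that covers arbitrary overlapping components.

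In this paper we combine the variational form of the likelihood behind EM [11] with the constraints of the $k$-median linear program [12]. The resulting bound $UB_K$ is at most $UB$, so it inherits (1) and every other tightness guarantee for $UB$. Our main result, Theorem 1, shows that $UB_K$ is tight once $N\gg K\log(eM/K)$, with no assumption on the densities, their separation or their weights. Theorem 2 treats data that do not come from a mixture, and Theorem 3 gives a sharp finite-sample replacement for (1) for $UB$ itself. Theorem 4 closes the gap completely under identifiability. Theorems 5 and 6 show that the constants and the sample size cannot be improved.

## II. Problem Formulation

We are given probability densities $p_1,\dots,p_M$ with respect to a common measure, points $x_1,\dots,x_N$, and an integer $1\le K\le M$. For a probability vector $\pi$ let $p_\pi=\sum_m\pi_mp_m$. For a function $f\ge0$ let $LL(f)=\frac1N\sum_i\log f(x_i)$, and write $LL(\pi)$ for $LL(p_\pi)$. The quantity to be bounded and the bound of [1] are
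$$MLE_K=\max_{\|\pi\|_0\le K}LL(\pi),\qquad UB=\max_\pi LL(\pi).$$

In probabilistic statements the points are IID from a density $p$, and $\mathbb E$ is taken under $p$. An instance is *generative* if $p=p_{\pi^*}$ with $\|\pi^*\|_0\le K$. The *gap* of a bound is its excess over $LL(\pi^*)$. Since $LL(\pi^*)\le MLE_K$, a small gap also means that the bound is close to $MLE_K$. We write
$$\mathrm{kl}(b\|a)=b\log\frac ba+(1-b)\log\frac{1-b}{1-a}.$$

## III. A Tighter Upper Bound

The bound $UB$ can be loose because every point may use its own component. Giving weight $1/N$ to the best model for each point shows that
$$UB\ge LL\big(\max_m p_m\big)-\log N .$$
For example, let $p$ be uniform on $[0,1]$, and let the models be $p$ and the uniform densities on $M-1$ equal cells. The gap of $UB$ is then at least $\log((M-1)/N)$.

To prevent this, we give each model a capacity $y_m$ that limits its responsibility $q_{im}$ for every point. Define
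$$UB_K=\max_{\pi,q,y}\ \frac1N\sum_{i,m}q_{im}\log\frac{\pi_m\,p_m(x_i)}{q_{im}}, \tag{2}$$
where $\pi$ and each $q_i=(q_{im})_m$ are probability vectors and
$$q_{im}\le y_m\le1,\qquad \sum_m y_m=K .$$
Terms with $q_{im}=0$ are zero.

**Observation 1:** Problem (2) is a convex optimization problem, and $MLE_K\le UB_K\le UB$ for every dataset.

**Proof:** The constraints are linear and $q\log(\pi/q)$ is jointly concave. By Jensen's inequality the objective is at most $LL(\pi)$, with equality when $q_i$ is the posterior of $x_i$ under $\pi$. If $\pi$ is $K$-sparse with finite log likelihood, these posteriors are feasible when $y$ is the indicator of a $K$-set containing the support of $\pi$. ∎

### A. Tightness of the New Bound

The proof has two steps. First, for any dataset, $UB_K$ can be much larger than $LL(f)$ only if mixing a *single* model into $f$ already raises the likelihood. Second, when $f$ is the true density, each of these $M$ gains has an exponential tail. The following function converts gains into gaps.

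**Definition:** For $u\ge0$, let $\Gamma_K(u)$ be the unique $g\ge0$ such that
$$\mathrm{kl}\Big(\frac1K\,\Big\|\,\frac{e^{-g}}K\Big)=u .$$

**Observation 2:** Let $h(s)=(1-s)\log(1-s)$ and $\Lambda(\lambda)=h(\lambda)-Kh(\lambda/K)$. For $g\ge0$,
$$\sup_{0<\lambda<1}\{\lambda g-\Lambda(\lambda)\}=K\,\mathrm{kl}\Big(\frac1K\,\Big\|\,\frac{e^{-g}}K\Big). \tag{3}$$
The function $\Gamma_K$ is increasing and concave, and
$$\Gamma_K(u)\le\sqrt{2(K-1)u}+Ku. \tag{4}$$

**Proof:** For $K=1$ we have $\Lambda=0$ and $\Gamma_1(u)=u$. For $K\ge2$, the derivative $\Lambda'(\lambda)=\log\frac{1-\lambda/K}{1-\lambda}$ increases from $0$ to $\infty$. It equals $g$ when $1-\lambda=(K-1)/(Ke^g-1)$. Substituting this value gives $g+(K-1)\log\frac{K-1}{K-e^{-g}}$, which is the right side of (3). That side is therefore convex and strictly increasing in $g$, so $\Gamma_K$ is concave and increasing.

Since $\Lambda'(\lambda)\le(1-\frac1K)\frac{\lambda}{1-\lambda}$, we have $\Lambda(\lambda)\le(1-\frac1K)\frac{\lambda^2}{2(1-\lambda)}$. With $z=\lambda/(1-\lambda)$, equation (3) gives
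$$\Gamma_K(u)\le Ku(1+1/z)+(1-1/K)\,z/2 .$$
Minimizing over $z>0$ gives (4). ∎

**Definition:** Let $f$ be positive at the data points. The *gain* of model $m$ is
$$D_m=\max_{0\le\beta\le1}LL\big((1-\beta)f+\beta p_m\big)-LL(f),$$
and $D$ is the average of the $K$ largest gains.

The gain is the progress made by one step of the greedy algorithm of Li and Barron [13]. The next lemma is analogous to the bound on a submodular function by its $K$ largest marginal gains [14].

**Lemma 1:** For every dataset, $UB_K\le LL(f)+\Gamma_K(D)$.

**Proof:** Let $g=UB_K-LL(f)$. We may assume $g>0$. Take an optimal $(\pi,q,y)$ in (2). Optimality in $\pi$ gives $\pi_m=\frac1N\sum_iq_{im}$. Models with $y_m=0$ contribute nothing, and we discard them. For the others put
$$r_{im}=\frac{p_m(x_i)}{f(x_i)},\qquad s_{im}=\frac{q_{im}}{y_m}\in[0,1],\qquad \bar s_m=\frac1N\sum_is_{im}=\frac{\pi_m}{y_m}.$$
For $\beta,\sigma\in[0,1)$ and $r\ge0$, Jensen's inequality gives
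$$\log(1-\beta+\beta r)\ge\sigma\log\frac{\beta r}{\sigma}+(1-\sigma)\log\frac{1-\beta}{1-\sigma}.$$
Fix $\lambda\in(0,1)$. Apply this with $\beta=\lambda\bar s_m$, $\sigma=\lambda s_{im}$ and $r=r_{im}$, and average over $i$:
$$D_m\ge\frac{\lambda}{Ny_m}\sum_iq_{im}\log\frac{\pi_mr_{im}}{q_{im}}+h(\lambda\bar s_m)-\frac1N\sum_ih(\lambda s_{im}).$$
Since $h$ is convex and $h(0)=0$, we have $h(\lambda s_{im})\le s_{im}h(\lambda)$. Multiply by $y_m$ and sum over $m$, using $\sum_my_m\bar s_m=1$:
$$\sum_my_mD_m\ge\lambda g+\sum_my_mh(\lambda\bar s_m)-h(\lambda).$$
The left side is at most $KD$, because $0\le y_m\le1$ and $\sum_my_m=K$. The sum on the right is at least $Kh(\lambda/K)$, by Jensen's inequality with weights $y_m/K$. Hence $\lambda g-\Lambda(\lambda)\le KD$ for all $\lambda$, and (3) gives $g\le\Gamma_K(D)$. ∎

The second step is a known inequality. It was conjectured by Wang and Zhao and proved by Ming et al. [15]. For completeness we give a continuous-parameter version of their demi-supermartingale argument.

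**Lemma 2 ([15]):** Let $r_1,\dots,r_N$ be independent and nonnegative, with means at most one. Let $L(\beta)=\prod_i(1-\beta+\beta r_i)$. Then $\Pr(\max_{\beta\in[0,1]}L(\beta)\ge c)\le1/c$ for all $c>1$.

**Proof:** Let $T$ be the first $\beta$ with $L(\beta)=c$, or $T=1$ if there is none. Let $I_\beta$ be the indicator that $L<c$ throughout $[0,\beta]$. Then
$$L(T)=1+\int_0^1\sum_iI_\beta\,(r_i-1)\prod_{j\ne i}(1-\beta+\beta r_j)\,d\beta .$$
The integrand is dominated by the integrable variable $N\prod_j(1+r_j)$. Since $I_\beta$ is nonincreasing in $r_i$, the $i$th term can only increase if $I_\beta$ is computed with $r_i$ replaced by $1$. After this change the term is $r_i-1$ times a nonnegative variable independent of $r_i$, so its mean is at most zero. Thus $\mathbb EL(T)\le1$, and Markov's inequality completes the proof. ∎

**Definition:** A *reference* is a fixed function $f$, positive $p$-almost everywhere, such that $\mathbb E[p_m/f]\le1$ for all $m$. The true density $p$ is always a reference.

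**Theorem 1:** In the generative setting, for every set of models, every $N$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$UB_K\le LL(\pi^*)+\Gamma_K\Big(\frac1N\log\frac{eM}{K\delta}\Big). \tag{5}$$
Moreover, with $u=\frac1N\log\frac{eM}K$,
$$\mathbb E\,[UB_K-LL(\pi^*)]\le\Gamma_K(u)\le\sqrt{2(K-1)u}+Ku. \tag{6}$$
In particular the bound is tight, uniformly over all instances, when $N/(K\log(eM/K))\to\infty$. For an arbitrary density $p$, both (5) and (6) hold with $LL(\pi^*)$ replaced by $LL(f)$, for any reference $f$.

**Proof:** It suffices to treat a reference $f$. Lemma 2 with $r_i=p_m(x_i)/f(x_i)$ gives $\Pr(ND_m\ge t)\le e^{-t}$ for $t\ge0$. Put $s=\log\frac M{K\delta}\ge0$. Then
$$ND\le s+Y,\qquad Y=\frac1K\sum_m(ND_m-s)_+,\qquad \mathbb EY\le\frac MKe^{-s}=\delta .$$
So $ND\le s+1$ with probability at least $1-\delta$, and Lemma 1 gives (5). The same computation with $\delta=1$ gives $\mathbb ED\le u$. Lemma 1 and Observation 2 then give (6). ∎

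What if the data do not come from a mixture in the set? In [1] the gap then grows by $\epsilon$, the divergence from $p$ to the closest $K$-component mixture. In fact, only the part of the misfit that further components could remove has to be paid for.

**Theorem 2:**

(a) For $K<M$ and every dataset with $MLE_K>-\infty$,
$$0\le UB_K-MLE_K\le\Gamma_K(MLE_{K+1}-MLE_K).$$

(b) Let $\pi^*$ be $K$-sparse with $KL(p\|p_{\pi^*})=\epsilon<\infty$, and let $\bar\epsilon=\min_\pi KL(p\|p_\pi)$. Then
$$\mathbb E\,[UB_K-LL(\pi^*)]\le\epsilon-\bar\epsilon+\Gamma_K\Big(\frac1N\log\frac{eM}K\Big).$$

**Proof:** (a) Apply Lemma 1 with $f$ an optimal $K$-component mixture. Every gain is at most $MLE_{K+1}-MLE_K$.

(b) By lower semicontinuity some $f=p_{\bar\pi}$ attains $\bar\epsilon$. That $f$ is a reference is the optimality condition of [16]. Indeed, with $r=p_m/f$, optimality gives $\mathbb E[\beta^{-1}\log(1-\beta+\beta r)]\le0$. The integrand is bounded below for $\beta\le\frac12$ and increases to $r-1$ as $\beta\downarrow0$, so $\mathbb Er\le1$. Now apply Theorem 1 and use $\mathbb E[LL(f)-LL(\pi^*)]=\epsilon-\bar\epsilon$. ∎

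Two consequences are useful in practice.

- Lemma 1 is a certificate by itself. Given any output $f$ of EM, it bounds $MLE_K-LL(f)$ using $M$ one-dimensional concave maximizations, without solving (2).
- Removing models cannot increase $UB_K$. Theorem 1 therefore still applies when the models are picked *after seeing the data* from a fixed class of size $M$. Models fitted to image patches, as in [1], are covered with $M=2^B$ if each is stored in $B$ bits.

### B. Tightness of the Original Bound

When is the simpler bound $UB$ good enough? This is governed by the envelope
$$R(x)=\max_m\frac{p_m(x)}{p(x)} .$$
Its mean is at most $\int\max_mp_m$, the Shtarkov sum of the models [17]. For $UB$, this mean plays the role that $K$ plays in Theorem 1.

**Theorem 3:** In the generative setting let $g=\mathbb E[UB-LL(\pi^*)]$. For every $t>0$,
$$-\log\Big(1+\frac Nt\Big)\le g-\mathbb E\log\Big(1+\frac Rt\Big)\le\log\Big(1+\frac{t\log M}{2N}\Big). \tag{7}$$
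If $\mathbb ER\le S$ with $S>1$, then $0\le g\le\log S$ and
$$\mathrm{kl}\Big(\frac{e^g}S\,\Big\|\,\frac1S\Big)\le\frac{\log M}N,\qquad\text{hence}\qquad g\le\sqrt{\frac{2(S-1)\log M}N}. \tag{8}$$

**Proof:** For the left inequality in (7), start from $\pi^*$, add weight $1/t$ to the best model for each point, and divide by $1+N/t$. The resulting mixture is at least $p(x_i)(1+R(x_i)/t)/(1+N/t)$ at each $x_i$.

For the upper bounds, fix $\lambda>0$ and let $\kappa=(\log M)/N$. Put $r_m=p_m/p$ and
$$w=\frac{\log(1+\lambda R)}R,\qquad Z=\max_m\frac1N\sum_iw(x_i)\,r_m(x_i).$$
Since $0\le r_m\le R$, concavity gives $wr_m\le\log(1+\lambda r_m)$. Hence $\mathbb Ee^{NZ}\le M(1+\lambda)^N$, and so $\mathbb EZ\le\kappa+\log(1+\lambda)$. For every $\pi$, Jensen's inequality gives $LL(wp_\pi/p)\le\log Z$. Therefore
$$g\le\log\big(\kappa+\log(1+\lambda)\big)+\mathbb E\log(1/w). \tag{9}$$
The function $1/w=\lambda^{-1}\int_0^1(1+\lambda R)^s\,ds$ is increasing and concave in $R$, and is at most $\lambda^{-1}(1+\lambda R/2)$. Taking $\lambda=2/t$ and using $\log(1+\lambda)\le\lambda$ proves (7).

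For (8), note that $0\le g\le\mathbb E\log R\le\log S$. Jensen's inequality gives $\mathbb E\log(1/w)\le\log\frac S{\log(1+\lambda S)}$. With $a=1/S$, $b=ae^g$ and $e^\eta=1+\lambda S$, inequality (9) becomes
$$b\eta-\log(1-a+ae^\eta)\le\kappa .$$
The supremum of the left side over $\eta>0$ is $\mathrm{kl}(b\|a)$. Finally, for $b<1$,
$$\frac{d}{dg}\mathrm{kl}(ae^g\|a)=b\Big(g+\log\frac{1-a}{1-b}\Big)\ge a\Big(g+\frac{ag}{1-a}\Big)=\frac g{S-1}.$$
Integrating from $0$ gives the second part of (8). ∎

Taking $t=N$ in (7) determines the gap of $UB$ for every instance, up to an additive term of order $1+\log(1+\log M)$. If the densities lie within a factor $V>1$ of each other, as assumed in [5], [6], then (8) holds with $S=V$.

## IV. Obtaining a Matching Lower Bound

A small gap does not identify the optimal mixture. We now use $UB_K$ to find that mixture and certify it exactly. Assume $K<M$ and proceed as follows.

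1. For each $k$, compute the value $U_k$ of (2) with model $k$ removed.
2. Let $\hat A$ consist of the $K$ indices with the smallest $U_k$.
3. Let $\hat\pi$ maximize $LL$ over weight vectors supported on $\hat A$.

This takes $M+1$ convex programs. A $K$-sparse vector either has support $\hat A$ or omits an element of $\hat A$. So for every dataset,
$$LL(\hat\pi)\le MLE_K\le\max\Big\{LL(\hat\pi),\ \max_{k\in\hat A}U_k\Big\}. \tag{10}$$

**Definition:** Let $A$ be the support of $\pi^*$. The *margin* is
$$\gamma=\min_{k\in A}\ \min_{\pi:\,\pi_k=0}\int\big(\sqrt p-\sqrt{p_\pi}\big)^2 .$$

The margin is positive whenever the models are linearly independent, as distinct Gaussians are [18]. It can be small on a fine grid.

**Theorem 4:** In the generative setting, suppose that $|A|=K$, $\gamma>0$ and
$$N\ge\frac{8K}{\gamma^2}\log\frac{2eM}\delta .$$
Then with probability at least $1-\delta$ we have $\hat A=A$, and the lower and upper bounds in (10) are equal.

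**Proof:** Fix $k\in A$. We build a reference from a Hellinger projection, as in Le Cam's tests between convex sets [19]. Let $r_m=p_m/p$. Let $\tilde r$ maximize $\mathbb E\sqrt r$ over the ratios $r=p_\pi/p$ with $\pi_k=0$, and call the maximum $\rho$. Then $\rho\le1-\gamma/2$.

For $m\ne k$, the quotient
$$\beta^{-1}\Big(\sqrt{(1-\beta)\tilde r+\beta r_m}-\sqrt{\tilde r}\Big)$$
is integrable, has nonpositive mean, and increases as $\beta\downarrow0$. Monotone convergence shows that $r_m=0$ almost surely on $\{\tilde r=0\}$, and that $\mathbb E[r_m/\sqrt{\tilde r};\ \tilde r>0]\le\rho$. So the function $f$ equal to $\rho\,p\sqrt{\tilde r}$ on $\{\tilde r>0\}$, and to $p$ elsewhere, is a reference for the models other than $k$.

If $\tilde r$ vanishes at some data point, then $U_k=-\infty$ almost surely. Otherwise $e^{N(LL(f)-LL(\pi^*))}$ equals $\prod_i\rho\sqrt{\tilde r(x_i)}$, a variable with mean $\rho^{2N}\le e^{-N\gamma}$. Let $u=\frac1N\log\frac{2eM}\delta$. Apply Markov's inequality to this product and (5) to $U_k$, each with failure probability $\delta/(2K)$. With probability at least $1-\delta/K$,
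$$U_k\le LL(\pi^*)-\gamma+u+\Gamma_K(u).$$
Since $Ku\le\gamma^2/8$ and $\gamma\le2$, inequality (4) gives $u+\Gamma_K(u)<\gamma/2+\gamma^2/4\le\gamma$.

Thus with probability at least $1-\delta$, every $k\in A$ has $U_k<LL(\pi^*)$. Every $k\notin A$ has $U_k\ge LL(\pi^*)$ by Observation 1. Hence $\hat A=A$ and $LL(\hat\pi)\ge LL(\pi^*)>\max_{k\in A}U_k$. ∎

## V. Worst-Case Examples

### A. The Constants Are Exact

Could another relaxation of the same kind have a smaller gap? Call a pair $(\pi,y)$ *integral* if $y$ is the indicator of a $K$-set containing the support of $\pi$.

**Definition:** A *pointwise relaxation* is a bound of the form $\sup_{(\pi,y)\in C}\frac1N\sum_i\phi_i(\pi,y)$. Here $C$ is a convex set containing the integral pairs, each $\phi_i$ is concave on $C$, and $\phi_i(\pi,y)\ge\log p_\pi(x_i)$ on integral pairs. Both $C$ and the $\phi_i$ may depend on the data in any way.

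Both $UB$ and $UB_K$ are pointwise relaxations. For $UB_K$, the function $\phi_i$ is obtained by maximizing over $q_i$ in (2).

**Theorem 5:** Let $0<a<b\le1-2/N$, $K\le N$ and
$$M-1\ge2(N+1)^4\exp\big(N\,\mathrm{kl}(b+2/N\,\|\,a)\big).$$
There is a generative instance with $R\le1/a$ on which, with probability at least $1-2e^{-N}$, the gap of $UB$ is at least $\log(b/a)$. If $b=1/K$, the same holds for every pointwise relaxation.

**Proof:** Let $p$ be the law of $M-1$ independent bits of mean $a$. The models are $p$ itself and, for each $m<M$, the law $p$ conditioned on bit $m$ being one. Thus $p_m(x_i)/p(x_i)=x_{im}/a$.

Let $n=\lceil bN\rceil+1$, so that $b+1/N\le n/N\le b+2/N$. Call $m$ *good* if bit $m$ is one in exactly $n$ data points. These events are independent. Each has probability at least $(N+1)^{-1}e^{-N\mathrm{kl}(n/N\|a)}$ by the method of types [20, Ch. 11]. The number $T$ of good models therefore has mean at least $2N^3$, and Chernoff's bound gives $\Pr(T<N^3)\le e^{-N^3/4}$.

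Given the set of good models, the number $T_i$ of them with $x_{im}=1$ is binomial with parameters $T$ and $n/N$. When $T\ge N^3$, Hoeffding's inequality gives $\Pr(T_i<bT)\le e^{-2T/N^2}\le e^{-2N}$. Since $N\ge3$, with probability at least $1-2e^{-N}$ we have $T\ge N^3$ and $T_i\ge bT$ for all $i$. On this event let $\pi$ be uniform on the good models. Then $p_\pi(x_i)/p(x_i)\ge b/a$ for all $i$, which proves the first claim.

Now let $b=1/K$ and $y=K\pi$, and fix $i$. Divide a circle of length $K$ into $T$ half-open arcs of length $K/T\le1$, one for each good model. Place the arcs with $x_{im}=1$ consecutively; their total length is at least one. Mark $K$ points at unit spacing, with a uniformly random offset.

The marks select $K$ distinct models, and each good model is selected with probability $K/T$. At least one selected model has $x_{im}=1$. Giving the selected models equal weights therefore writes $(\pi,y)$ as an average of integral pairs, each with density at least $p(x_i)/(Ka)$ at $x_i$. By concavity, $\phi_i(\pi,y)\ge\log p(x_i)+\log(b/a)$. This holds for every $i$ at the same $(\pi,y)$. ∎

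Fix $K\ge2$ and $u>0$, and let $M=\lfloor e^{uN}\rfloor$. For any $0<g<\Gamma_K(u)$, Theorem 5 applies with $(a,b)=(e^{-g}/K,\,1/K)$ once $N$ is large. Together with (6), this shows that **the worst-case expected gap of $UB_K$ converges to exactly $\Gamma_K(u)$, and no pointwise relaxation has a smaller limit.**

The constant is also exact for small gaps. When $g\to0$ and $Ng\to\infty$, we have $\mathrm{kl}(1/K+2/N\,\|\,e^{-g}/K)\sim g^2/(2(K-1))$. So for $\log N\ll\log M\ll N$, the worst-case expected gap is $(1+o(1))\sqrt{2(K-1)\log M/N}$. The choice $(a,b)=(1/S,\,e^g/S)$ shows in the same way that (8) is sharp for $UB$.

### B. The Sample Size Is Necessary

We now allow arbitrary bounds. Unless $N\gg K\log(eM/K)$, even $MLE_K$ can stay far from $LL(\pi^*)$. One might still hope to approximate $MLE_K$ itself efficiently. No fixed multiple of $K\log(eM/K)$ points makes that possible to arbitrary accuracy.

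**Theorem 6:**

(a) For all $N\ge K$ and $M\ge2K$ there is a generative instance with
$$\mathbb E\,[MLE_K-LL(\pi^*)]\ge\frac{K\log\lfloor M/K\rfloor}{12N}.$$

(b) There is an absolute constant $c>0$ with the following property. Fix $\tau\in(0,1]$. Suppose a randomized polynomial-time algorithm, given $K$ and the matrix $(p_m(x_i))$, estimates $MLE_K$ within $c\tau$ with probability at least $3/4$ on every generative instance with $K\log(eM/K)\le\tau N$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Proof:** In both parts, a point drawn from $p$ consists of a uniform label $v$ and $L$ bits $\xi_1,\dots,\xi_L$ of mean $e^{-\theta}$, all independent. Call a set of labels *lucky* if some bit equals one at every data point whose label is in the set. Given the labels, a set that holds $n$ points is lucky with probability
$$1-(1-e^{-\theta n})^L. \tag{11}$$

(a) Take $K$ labels, $L=\lfloor M/K\rfloor-1$ and $\theta=K\log(L+1)/(3N)$. The models are $p(\cdot\mid v=k)$ and $p(\cdot\mid v=k,\xi_l=1)$, with repetitions to make $M$ in all. Then $p$ is the uniform mixture of the first $K$ models.

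For each lucky label, replace its component by the one conditioned on the lucky bit. This adds $\theta$ to the log likelihood of every point with that label. By Markov's inequality, the label of $x_1$ holds at most $1+2N/K\le3N/K$ points with probability at least $\frac12$. In that case (11) is at least $1-(1-\frac1{L+1})^L\ge\frac12$. By symmetry the expected gain per point is at least $\theta/4$.

(b) We use Petrank's theorem on three-dimensional matching [21]. For some $\eta>0$, given a family of triples on three disjoint sets of size $K$, it is NP-hard to distinguish the following two cases:

- (yes) there are $K$ disjoint triples;
- (no) any collection of disjoint triples has size at most $(1-\eta)K$.

In the second case, any $K$ triples cover at most $(3-\eta)K$ elements. Indeed, list them in order. At most $(1-\eta)K$ are disjoint from all earlier ones, and each of the others adds at most two elements.

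We may assume that $K$ is large and the family is nonempty. Use the $3K$ elements as labels. Take $L=K^2$, $N=\lceil5K\log K/\tau\rceil$, and $\theta\in[\tau/24,\tau/12]$ with $e^{-\theta}$ a dyadic rational. The models are $p$ itself and $p(\cdot\mid v\in B,\xi_l=1)$ for each triple $B$ and each $l$. The instance is generative and can be sampled in polynomial time. Since $M\le1+K^5$, it satisfies $K\log(eM/K)\le\tau N$.

In the yes case, Chernoff's bound shows that all $K$ disjoint triples hold at most $2N/K$ points each, except with probability $Ke^{-N/(3K)}=o(1)$. Since $2\theta N/K\le\log K$, equation (11) shows that each is then lucky with probability at least $1-e^{-K}$. When all are lucky, the uniform mixture of the corresponding models gives
$$MLE_K\ge LL(p)+\theta .$$

In the no case, let $\pi$ be any $K$-sparse vector. Let $W$ be the union of its triples and $\nu$ the distribution of the label under $p_\pi$. Then
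$$p_\pi(x)/p(x)\le3K\nu(v)\,e^{\theta\mathbf 1\{v\in W\}} .$$
Let $\hat\nu$ be the empirical distribution of the labels, and let $\chi^2$ be its chi-square divergence from the uniform distribution. The sample average of $\log(3K\nu(v))$ is at most $KL(\hat\nu\|\text{uniform})\le\chi^2$. Also $\hat\nu(W)\le1-\eta/3+\sqrt{\chi^2}$. These bounds hold for all $\pi$ at once, and $\mathbb E\chi^2=(3K-1)/N\to0$. So with probability $1-o(1)$,
$$MLE_K\le LL(p)+(1-\eta/3)\theta+o(1).$$

The reduction can compute $LL(p)$, and the two cases differ by at least $\eta\tau/72-o(1)$. An estimate with $c=\eta/150$ therefore distinguishes them. ∎

## VI. Discussion

Adding linear capacity constraints to the convex bound of Mezuman and Weiss reduces the worst-case number of points needed for tightness from at least order $M$ to order $K\log(eM/K)$. The guarantee holds for arbitrary densities. Its sample size is optimal among all valid bounds, and its limiting worst-case gap is optimal among pointwise relaxations.

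These results concern large sets of models. For a fixed set and $N\to\infty$, the rates of [3], [7] are faster than (6), and $UB_K$ inherits them through Observation 1. The price of the new bound is a program with about $NM$ variables instead of $M$, and we have not measured its running time in practice.

One question remains open. With $\tau=K\log(eM/K)/N$ small, Theorem 1 certifies the optimum to accuracy of order $\sqrt\tau$, while Theorem 6 excludes only accuracy better than order $\tau$. By Theorem 5, a convex bound that improves on $\sqrt\tau$ in the worst case cannot be a pointwise relaxation.
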